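# Theoretical Analysis of Traps in Bayesian Optimisation with Learned Gaussian Process Hyper-Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation can conclude too early that its objective is smooth, and then overlook a narrow peak. The standard safeguard is to integrate out the kernel hyper-parameters. We prove that, for squared exponential and Matérn kernels, this safeguard fails under every hyper-prior satisfying a weak moment condition. Expected improvement can need $\exp(w^{-c})$ noisy evaluations to find a peak of width $w$, and it has no polynomial convergence rate on a generic Hölder function of small exponent. We then prove that a heteroskedastic model removes the trap. With a treed Gaussian process built from the same kernel, unmodified expected improvement has cumulative regret $\mathcal O(\lambda T^{1-c})$ on every function with Hölder constant $\lambda$. This holds in any dimension, under sub-Gaussian noise, and without valid bounds on the hyper-parameters.

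## 1 Introduction

Bayesian optimisation is a standard method for optimising expensive, noisy functions. How much it explores depends on the hyper-parameters of a Gaussian process (GP), which must be learned from the same few evaluations. Maximum likelihood can prevent convergence on deterministic objectives [5], so it is common to integrate the hyper-parameters out [3, 14]. Regression theory supports this practice: a squared exponential GP with a suitable hyper-prior adapts to every Hölder class at nearly the optimal rate [16].

Wang and de Freitas [19] showed by simulation that integration can still miss a narrow peak. They proved a regret bound for expected improvement (EI) under two safeguards: valid bounds on the length scales, and a rescaling of EI that grows with the information gain. Their discussion raises two questions. Is the trap unavoidable, or would a better hyper-prior remove it? And can heteroskedastic GPs, for which they knew of no guarantee, provably escape it?

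Later theory has gone around these questions. Guarantees for a fixed objective modify the algorithm, by shrinking or balancing length scales [4, 21] or by rescaling the acquisition function [11, 15]. Guarantees for unmodified noisy algorithms assume that the objective is drawn from the model [17, 18]. The counterexamples of [5, 20] are noise-free and involve no hyper-prior. Treed GPs [8] have been applied to the problem with empirical success [2].

We answer both questions. Theorem 1 shows that essentially every hyper-prior leaves traps that take exponentially long to escape, even if it allows arbitrarily short length scales. Theorem 2 shows that a treed GP escapes all such traps in polynomial time. The acquisition function is the same in both theorems, and the two priors can be arbitrarily close in total variation.

## 2 Bayesian optimisation

We maximise a continuous function $f$ on $\mathcal X=[0,1]^d$. In round $t$ we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. The data after $t$ rounds are $\mathcal D_t$. We measure $f$ in units of the noise level, so the model treats the noise as $\mathcal N(0,1)$. For vectors, $\|\cdot\|$ is the maximum norm.

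### 2.1 Bayesian optimisation with Gaussian processes

Let $k$ be the squared exponential (SE) correlation function, or a Matérn one of any smoothness $\nu>0$. The hyper-parameters $\vartheta=(A,\theta_1,\dots,\theta_d)$ define the kernel
$$k^\vartheta(x,x')=A^2\,k\big(\mathrm{diag}(\theta)^{-1}(x-x')\big).$$
Given $\vartheta$, the zero-mean GP has posterior mean and variance
$$\mu_t(x;\vartheta)=\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\mathbf I)^{-1}\mathbf y_{1:t},\qquad \sigma_t^2(x;\vartheta)=A^2-\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\mathbf I)^{-1}\mathbf k_t(x).$$
Its marginal likelihood is $m_t(\vartheta)=\mathcal N(\mathbf y_{1:t};0,\mathbf K_t+\mathbf I)$.

Drawing $\vartheta$ from a hyper-prior $\pi$, and then a function from the GP, defines the *stationary prior* $\Pi_0$. We assume that, for some $\varepsilon\in(0,1)$,
$$\int\Big(A^{1+\varepsilon}+A^{-\varepsilon}+\sum_j(\theta_j^{\varepsilon}+\theta_j^{-\varepsilon})\Big)\,d\pi<\infty. \tag{1}$$
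This allows gamma, inverse-gamma, log-normal, half-Cauchy and uniform priors on the length scales. It also allows a fixed amplitude and tied length scales, and it covers the adaptive prior of [16].

For any prior on a random function $g$, let $\mathbb E_t$ denote posterior expectation. Put $\mu_t=\mathbb E_tg$ and $\mu_t^+=\sup_x\mu_t(x)$. As in [19], improvement is measured over the best posterior mean:
$$\mathrm{EI}_t(x)=\mathbb E_t\big(g(x)-\mu_t^+\big)_+ .$$

> **Algorithm 1** Fully Bayesian optimisation.
> **Input:** a prior and a finite, possibly empty, initial design.
> In each round after the initial design:
> 1. Choose $x_{t+1}$ with $\mathrm{EI}_t(x_{t+1})\ge\frac12\sup_x\mathrm{EI}_t(x)$, by any measurable rule.
> 2. Observe $y_{t+1}$ and update the posterior.

### 2.2 A prior inspired by the theory

A stationary model can make a narrow peak likely somewhere only by becoming rough everywhere, which the data can refute. We want a model in which data elsewhere cannot rule out a local surprise.

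The dyadic cubes of level $j$ have side $2^{-j}$ and partition $\mathcal X$. Write $|Q|$ for volume, and fix $\alpha\ge3$. The *treed prior* $\Pi_\alpha$ is defined as follows.

1. Each dyadic cube $Q$ is *active* independently with probability $|Q|^\alpha$. In particular, $\mathcal X$ is active.
2. Each cube has an independent draw $G_Q\sim\Pi_0$, with its own hyper-parameters.
3. We set $g(x)=G_{R(x)}(x)$, where $R(x)$ is the smallest active cube containing $x$.

Almost surely, only finitely many cubes are active. With probability at least $1-2^{2-\alpha}$ only $\mathcal X$ is active, and the model is the stationary one. This is a treed GP in the spirit of [2, 8], with activation probabilities like those of spike-and-slab wavelet priors [9].

## 3 Theoretical analysis

We first review the background used in the results and their proofs.

### 3.1 Background: Regret

Let $f^*=\max f$ and $r_t=f^*-f(x_t)$. The cumulative regret is $R_T=\sum_{t\le T}r_t$, and the regret of the best query is $S_T=\min_{t\le T}r_t$. We bound $S_T$ from below and $R_T$ from above. Since $R_T\ge TS_T$, each bound applies to both measures.

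### 3.2 Background: Noise and sequential bounds

The noise is *sub-Gaussian* if $\mathbb E[e^{u\epsilon_t}\mid\mathcal D_{t-1},x_t]\le e^{u^2/2}$ for all real $u$.

Ville's inequality says that a non-negative supermartingale started at $M_0$ ever exceeds $M_0/\delta$ with probability at most $\delta$.

We also use the *potential bound* (compare [1]). Let $a_1,\dots,a_n\in\mathbb R^D$ have Euclidean norm at most $M$, let $V_i=\kappa \mathbf I+\sum_{j<i}a_ja_j^{\mathsf T}$, and let $0<\delta\le1$. Then
$$\#\{i:a_i^{\mathsf T}V_i^{-1}a_i\ge\delta\}\le 2\delta^{-1}D\log(1+nM^2/\kappa), \tag{2}$$
because each such index multiplies the determinant by at least $1+\delta$.

### 3.3 Background: Hölder spaces and sample paths

Let $\|f\|_s=\sup|f|+\sup_{x\ne x'}|f(x)-f(x')|/\|x-x'\|^s$. Let $\mathcal C^s$ be the closure of the smooth functions in this norm. A property is *generic* if it holds on a countable intersection of dense open sets.

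Put $s_0=\min(\nu,1)/2$, with $s_0=1/2$ for the SE kernel. We use the following standard facts about the GP with kernel $k^\vartheta$; see [6] for the Gaussian measure theory. The constants in (K1) and (K2) are uniform over compact sets of hyper-parameters.

- **(K1)** We have $\mathbb E(g(x)-g(x'))^2\le C\|x-x'\|^{2s_0}$, $\|k^\vartheta(\cdot,x)\|_{s_0}\le C$ and $\mathbb P(\|g\|_{s_0}>u)\le Ce^{-cu^2}$. By Anderson's inequality, the last bound also holds for the centred posterior process.
- **(K2)** Derivatives of $k^\vartheta(\cdot,x')$ of order $D$ at $x\neq x'$ are bounded by $C_D\|x-x'\|^{-D}$. This follows because both kernels are scale mixtures of Gaussians.
- **(K3)** For all $\vartheta$, $\mathbb E\|g\|_\infty^2\le CA^2(1+\|\log\vartheta\|)$.
- **(K4)** For $s<s_0$, the GP has full support in $\mathcal C^s$, since its reproducing kernel Hilbert space (RKHS) is dense there.

### 3.4 Main results

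Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$.

**Theorem 1 (Stationary models are trapped).** *Run Algorithm 1 with prior $\Pi_0$, any hyper-prior satisfying (1), and independent $\mathcal N(0,1)$ noise. There are $c,s_*>0$, depending only on $d$ and $k$, such that the following hold.*

*(a) For $\Pi_0$-almost every $f_0$ there are centres $z_w$ such that, on the objective*
$$f_w=f_0+(1+\max f_0-\min f_0)\,\psi\big((\cdot-z_w)/w\big),$$
*we have $\mathbb P\big(r_t\ge1\text{ for all }t\le\exp(w^{-c})\big)\to1$ as $w\to0$.*

*(b) For $0<s<s_*$, a generic $f\in\mathcal C^s$ satisfies*
$$\limsup_{T\to\infty}\ \mathbb P\big(S_T>1/\log T\big)=1 .$$

For comparison, uniform random search hits the peak in (a) after $\mathcal O(w^{-d})$ queries on average. In (b), it has $\mathbb ES_T=\mathcal O(T^{-s/d})$.

**Theorem 2 (Treed models escape).** *Let $\pi$ have compact support in $(0,\infty)^{d+1}$, and let $s\in(0,1]$. There is an $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, there is a $c>0$ with the following property. Suppose that the noise is sub-Gaussian, that $|f|\le B$, and that $|f(x)-f(x')|\le\lambda\|x-x'\|^s$ with $\lambda\ge1$. Then, for every $T$, Algorithm 1 with prior $\Pi_\alpha$ satisfies*
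$$R_T\le C\lambda\,T^{1-c}$$
*with probability at least $1-T^{-2}$. The constant $C$ depends on $f$ only through $B$ and $s$.*

The algorithm does not know $B$, $\lambda$ or $T$, and the support of $\pi$ need not bear any relation to $f$. For $s=s_0$, the function $f_w$ has $\lambda=\mathcal O(1/w)$. Its average regret is therefore small after polynomially many evaluations in $1/w$. Theorem 2 also gives a polynomial rate on the functions in Theorem 1(b).

The bound of [19] needs $f$ in a given RKHS and a rescaled EI, and for Matérn kernels it is not sublinear when $\nu\le d/2$. Theorem 2 has none of these restrictions. To our knowledge, it is the first sublinear regret bound for unmodified noisy EI that holds for every function in a smoothness class on a continuous domain.

The trap also affects other common ways of treating the hyper-parameters. Write $\mathrm{EI}_t(x;\vartheta)$ for EI under the GP with fixed $\vartheta$.

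**Proposition 3.** *In the setting of Theorem 1, consider either of the following rules.*

*(i) Maximise the posterior average of $\mathrm{EI}_t(x;\vartheta)$, which is what slice sampling approximates.*

*(ii) Maximise the marginal likelihood over a deterministic compact set $\Theta_t\subseteq[t^{-K},t^K]^{d+1}$ that eventually contains $\pi$-almost every $\vartheta$. At that estimate, maximise EI or an upper confidence bound with polylogarithmic weight.*

*Then, for some $c>0$, the conclusion of Theorem 1(a) holds for almost every $f_0$ on which the rule has $R_T/T\to0$ almost surely.*

So each of these rules either fails on $f_0$ itself or is trapped on $f_w$.

The proofs are in the appendix, and we sketch them here. In both theorems, the main step is to show that at most queries even the far tail of the posterior is accurate.

For the stationary prior, predictions are holomorphic in the log-hyper-parameters, so they lie close to a linear space of polylogarithmic dimension. Hyper-parameters with high marginal likelihood must have predicted the past well. It follows that they can be wrong or uncertain at only polylogarithmically many queries. This idea appears in [17, Theorem 3], for the maximum likelihood estimate of an isotropic Matérn kernel on a fixed compact set. We extend it to all plausible hyper-parameters in a super-polynomially growing range. EI therefore visits few poor points, and a peak can be hidden between them, as in standard bandit lower bounds [12].

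For the treed prior, we compare the posterior on a small cube with the option of activating that cube. The comparison limits how many cubes inside it can be active, and how small they can be. This yields accuracy. Exploration comes from the fact that an unvisited cube keeps its prior probability of being active, whatever is observed elsewhere.

## 4 Conclusion

The trap observed by Wang and de Freitas cannot be removed by any hyper-prior satisfying (1). A heteroskedastic prior does remove it, with no change to the acquisition function.

Our results separate exponential from polynomial behaviour, but they are not sharp. The exponent $c$ in Theorem 2 is very small, far from the minimax value $s/(2s+d)$ [10, 12], and we do not address the cost of posterior computation. Theorem 1 leaves open whether a trap can last forever.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

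[2] J.-A. M. Assael, Z. Wang, B. Shahriari and N. de Freitas. Heteroscedastic treed Bayesian optimisation. arXiv:1410.7172, 2014.

[3] R. Benassi, J. Bect and E. Vazquez. Robust Gaussian process-based global optimization using a fully Bayesian expected improvement criterion. *LION*, 2011.

[4] F. Berkenkamp, A. P. Schoellig and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.

[5] A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

[6] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[7] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 2000.

[8] R. B. Gramacy and H. K. H. Lee. Bayesian treed Gaussian process models with an application to computer modeling. *JASA*, 2008.

[9] M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Annals of Statistics*, 2015.

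[10] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[11] J. Li and H. Luo. Robust Bayesian optimization via tempered posteriors. arXiv:2601.07094, 2026.

[12] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[13] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

[14] J. Snoek, H. Larochelle and R. P. Adams. Practical Bayesian optimization of machine learning algorithms. *NIPS*, 2012.

[15] H. Tran-The, S. Gupta, S. Rana and S. Venkatesh. Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. *AISTATS*, 2022.

[16] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *Annals of Statistics*, 2009.

[17] H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

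[18] J. Wang, H. Wang, S. H. Ng and C. G. Petra. Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674, 2025.

[19] Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

[20] D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 2013.

[21] J. Ziomek, M. Adachi and M. A. Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. *NeurIPS*, 2024.

## A Proofs

Throughout, $T$ is sufficiently large and $L=\log T$. The constants $C,c>0$ may change from line to line. Sections A.1 and A.2 hold for any sampling rule.

### A.1 Concentration

#### The stationary prior

Let $\mathbb P_\vartheta$ be the law of a run in which $f$ is drawn from the GP with hyper-parameters $\vartheta$ and the noise is $\mathcal N(0,1)$. Fix $\vartheta^*$ and $\Lambda\ge L^2$, and write $z=\log\vartheta$. We call $\vartheta$ *$\Lambda$-plausible at time $t$* if
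$$\|z\|\le\Lambda\qquad\text{and}\qquad m_t(\vartheta)\ge e^{-\Lambda}m_t(\vartheta^*).$$
In Lemma 4 and Proposition 5, constants in exponents depend only on $d$ and $k$. How large $T$ must be may depend on $\vartheta^*$.

**Lemma 4.** *Let $t\le T$ and $|y_i|\le T$ for $i\le t$. Let $z_0$ be real with $\|z_0\|\le\Lambda+1$. For every $x$, the functions $\mu_t(x;\cdot)$ and $\sigma_t^2(x;\cdot)$ extend holomorphically to $\|z-z_0\|\le\Lambda^{-2}$, where they are bounded by $e^{C\Lambda}$. They and $\log m_t$ are $e^{C\Lambda}$-Lipschitz on the real box $\|z\|\le\Lambda$.*

*Proof.* Up to a constant, the spectral density $S_z(\omega)$ is $A^2\prod_j\theta_j$ times
$$\exp\Big(-\tfrac12\sum_j\theta_j^2\omega_j^2\Big)\qquad\text{or}\qquad\Big(2\nu+\sum_j\theta_j^2\omega_j^2\Big)^{-\nu-d/2}.$$
On the polydisc it is holomorphic in $z$, and it is dominated by a function of $\omega$ with integral at most $Ce^{2\Lambda}$.

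In the Matérn case, $|\arg S_z|\le C\Lambda^{-2}$. In the SE case, put $u=\sum_j\theta_{0j}^2\omega_j^2$. Then
$$|\arg S_z|\le C\Lambda^{-2}(1+u),\qquad |S_z|\le CA_0^2\Big(\prod_j\theta_{0j}\Big)e^{-u/4}.$$
In both cases, the negative part of $\mathrm{Re}\,S_z$ has integral at most $Ce^{2\Lambda-c\Lambda^2}\le1/(2T)$. For $v\in\mathbb C^t$, we therefore have
$$\mathrm{Re}\,v^*(\mathbf I+\mathbf K_t)v=\|v\|_2^2+\int\Big|\sum_jv_je^{-\mathrm i\omega\cdot x_j}\Big|^2\,\mathrm{Re}\,S_z(\omega)\,d\omega\ \ge\ \tfrac12\|v\|_2^2 .$$
So $(\mathbf I+\mathbf K_t)^{-1}$ has operator norm at most 2, which proves the first claim.

The second claim follows from Cauchy's estimates, since $m_t$ is a product of Gaussian predictive densities with variances at least 1. ∎

Call a time $t\le T$ *exceptional* if some $\vartheta$ that is $\Lambda$-plausible at time $t$ satisfies
$$|\mu_t(x_{t+1};\vartheta)-f(x_{t+1})|+\Lambda\,\sigma_t(x_{t+1};\vartheta)>4/\Lambda .$$
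Write $\bar y_t$ and $\bar\epsilon_t$ for averages over the first $t$ rounds.

**Proposition 5.** *There is a $C_0\ge1$ such that, with $\mathbb P_{\vartheta^*}$-probability at least $1-T^{-2}$:*

*(a) at most $\Lambda^{C_0}$ times are exceptional;*

*(b) for $1\le t\le T$, every $\Lambda$-plausible $\vartheta$ has $\max_x\mu_t(x;\vartheta)\ge\bar y_t-\Lambda/\sqrt t$.*

*Proof.* Each event discarded below has super-polynomially small probability. First discard the event that some $|y_i|>T$. By Lemma 4, the box $\|z\|\le\Lambda$ has a net of $e^{C\Lambda}$ points such that rounding to the net changes the quantities below by at most $1/T$.

*Plausible parameters predicted the past well.* Put
$$F_i(\vartheta)=\big(\mu_i(x_{i+1};\vartheta)-\mu_i(x_{i+1};\vartheta^*),\ \ \sigma_i^2(x_{i+1};\vartheta)-\sigma_i^2(x_{i+1};\vartheta^*)\big).$$
Let $\mathcal N(\mu,v)$ and $\mathcal N(\mu_*,v_*)$ be the predictive laws of $y_{i+1}$ under $\vartheta$ and $\vartheta^*$. The negative logarithm of their Hellinger affinity is
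$$h_i(\vartheta)=\frac{(\mu-\mu_*)^2}{4(v+v_*)}+\frac12\log\frac{v+v_*}{2\sqrt{vv_*}}\ \ge\ c(\vartheta^*)\min\{1,\|F_i(\vartheta)\|^2\}.$$
The inequality uses $v\ge1$ and $1\le v_*\le1+(A^*)^2$.

For fixed $\vartheta$, the process $\sqrt{m_t(\vartheta)/m_t(\vartheta^*)}\,\exp\sum_{i<t}h_i(\vartheta)$ is a martingale with mean one. Ville's inequality and a union bound over the net give $\sum_{i<t}h_i(\vartheta)\le C\Lambda$ for every $\vartheta$ plausible at time $t$. Hence
$$\sum_{i<t}\min\{1,\|F_i(\vartheta)\|^2\}\le\Lambda^2. \tag{3}$$

*They rarely disagree about the next query.* Put $\delta=\Lambda^{-4}$. We count the times at which some plausible $\vartheta_t$ has $\|F_t(\vartheta_t)\|>\delta$. Cover $\|z\|\le\Lambda$ by $\Lambda^C$ boxes of half-width $\Lambda^{-2}/2$. It suffices to count the times belonging to one box and one coordinate of $F_t$, which we again call $F_t$.

Expand $F_t$ about the centre $z_0$ of the box in the variables $\Lambda^2(z-z_0)$. Truncate at degree $C\Lambda$ in each variable. By Lemma 4,
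$$|F_t(\vartheta)-a_t^{\mathsf T}\phi(\vartheta)|\le e^{-\Lambda}$$
on the box. Here the monomial vector $\phi$ has dimension at most $(C\Lambda)^{d+1}$, with $\|\phi\|_2\le C$ and $\|a_t\|_2\le e^{C\Lambda}$.

As in [13], assign the counted times in order to $\lfloor\Lambda^{10}\rfloor+1$ groups. By (3), we can place $t$ in a group whose earlier members $i$ satisfy $\sum_iF_i(\vartheta_t)^2<\delta^2$. Let $V=e^{-\Lambda}\mathbf I+\sum_ia_ia_i^{\mathsf T}$, summed over those members. Then
$$\phi(\vartheta_t)^{\mathsf T}V\phi(\vartheta_t)\le4\delta^2\qquad\text{and}\qquad|a_t^{\mathsf T}\phi(\vartheta_t)|\ge\delta/2 .$$
Cauchy–Schwarz gives $a_t^{\mathsf T}V^{-1}a_t\ge1/16$. By (2), each group has at most $\Lambda^C$ members, so the total count is at most $\Lambda^C$.

*The true parameters are rarely uncertain.* By (K1), we can partition $\mathcal X$ into $\Lambda^C$ cubes within which $\mathbb E(f(x)-f(x'))^2\le\Lambda^{-4}/2$. If the cube containing $x$ holds $n$ earlier queries, comparison with their average gives
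$$\sigma_t^2(x;\vartheta^*)\le\Lambda^{-4}/2+1/n .$$
So $\sigma_t(x_{t+1};\vartheta^*)>\Lambda^{-2}$ at most $\Lambda^C$ times. By Gaussian tails, we may also assume that $|f(x_{t+1})-\mu_t(x_{t+1};\vartheta^*)|\le\Lambda\sigma_t(x_{t+1};\vartheta^*)$ for all $t\le T$.

At every time not yet counted, each plausible $\vartheta$ has prediction error at most $\Lambda^{-1}+\Lambda^{-4}$ and variance at most $2\Lambda^{-4}$ at $x_{t+1}$. Such a time is not exceptional, which proves (a).

For (b), note that
$$\bar y_t-\frac1t\sum_{i\le t}\mu_t(x_i;\vartheta)=\mathbb E_\vartheta[\bar\epsilon_t\mid\mathcal D_t].$$
By Jensen's inequality and a Chernoff bound, this exceeds $\Lambda/(2\sqrt t)$ with $\mathbb P_\vartheta$-probability at most $e^{-\Lambda^2/8}$. On the event $m_t(\vartheta)\ge e^{-\Lambda-1}m_t(\vartheta^*)$, changing measure to $\mathbb P_{\vartheta^*}$ costs a factor of at most $e^{\Lambda+1}$. A union bound over $t$ and the net finishes the proof. ∎

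#### The treed prior

Now assume the conditions of Theorem 2. We may decrease $s$ so that $s\le s_0$. We work on the event that $|\epsilon_t|\le L$ for all $t\le T$, which fails with probability at most $T^{-4}$. Let $n(Q)$ be the number of queries in $Q$ at the current time $t\le T$.

Given the active set and the hyper-parameters, each active $G_R$ has a Gaussian posterior with mean
$$\bar G_R=\sum_{i:R(x_i)=R}a_i\,k^{\vartheta_R}(\cdot,x_i),\qquad a_i=y_i-\bar G_R(x_i).$$
The vector $a$ has the form $(\mathbf K+\mathbf I)^{-1}\mathbf y$, so $\sum_i|a_i|\le2TL$. In particular,
$$\sup_x\mathbb E_t\,g(x)^2\le T^3. \tag{4}$$

We repeatedly use the following *localisation*. Fix a cube $Q$ and condition on the variables attached to all cubes not contained in $Q$. The remaining variables $\omega$ affect $g$ only on $Q$. Their posterior is therefore proportional to their prior times the likelihood of the observations in $Q$. We bound its normalising constant from below by prior mass, as in [7].

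**Lemma 6.** *With posterior probability at least $1-e^{-cL^2}$, the configuration is* regular*, meaning that every cube $Q$ of level at most $L^{3/2}$ satisfies*
$$\sum_{x_i\in Q}(y_i-g(x_i))^2\le4n(Q)L^2,\qquad\text{and, if $Q$ is active,}\qquad\|G_Q-\bar G_Q\|_s\le L .$$

*Proof.* There are at most $e^{CL^{3/2}}$ such cubes, so the second property follows from (K1).

For the first, localise to a cube $Q$ with $n=n(Q)\ge1$. With prior probability at least $c|Q|^\alpha$, the cube is active, it has no active proper descendant, and $|G_Q|\le C$. In that case $\prod_{x_i\in Q}e^{-(y_i-g(x_i))^2/2}\ge e^{-nL^2}$. When the property fails, this product is below $e^{-2nL^2}$. Failure thus has posterior probability at most $C|Q|^{-\alpha}e^{-L^2}$, and we take a union bound. ∎

Fix $\gamma\in(0,\frac12]$, put $\beta=\gamma s/(8d)$, and suppose that $\lambda\le T^\beta$. Let $j_0$, $J$ and $q$ be the least integers such that
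$$2^{dj_0}\ge T^\gamma,\qquad 2^{sJ}\ge T^4,\qquad 2^{dq}\ge T^{\beta/4}.$$
Consider a cube $P$ with level in $[j_0,J]$. Let $P^+$ be the union of its ancestor $q$ levels up and all cubes of that ancestor's level that touch the ancestor.

Call $P$ *light* if $n(P^+)\le T^\beta$ or if $P$ has level $J$. Put $\eta_P=T^{-2}$ at level $J$, and $\eta_P=T^{-2\beta}$ otherwise. For a light cube of side $w$,
$$n(P)\,\eta_P\le T^{-\beta},\qquad\big(\lambda+L+L\,n(P^+)\big)\,w^s=o(\eta_P). \tag{5}$$
Finally, write $\|u\|_P^2=\sum_{x_i\in P}u(x_i)^2$.

**Proposition 7.** *There are constants $D$, $C_1$ and $C_2$, depending only on $d$, $s$ and $\gamma$, and a set $\mathcal P$ of at most $T^{C_1}$ polynomials of degree below $D$, with coefficients bounded by $T^{C_1}$, such that the following holds with probability at least $1-T^{-3}$. For every $t\le T$ and every light $P$, with posterior probability at least $1-T^{-6}$:*

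*(a) $(\alpha-2)\sum_{R\subseteq P\text{ active}}\log(1/|R|)\le\alpha\log(1/|P|)+C_2L$;*

*(b) every draw $G_R$ that $g$ uses on $P$ is within $\eta_P$ of a member of $\mathcal P$, uniformly on $P$;*

*(c) $\|g-f\|_P\le3L$.*

*Proof.* By Lemma 6, it suffices to consider regular configurations. All exponents below are independent of $\alpha$.

*Each draw is locally almost a polynomial.* Let $R$ be active and of level at most $L^{3/2}$. Split $G_R$ into three parts: the terms of $\bar G_R$ with $x_i\notin P^+$, the remaining terms of $\bar G_R$, and $G_R-\bar G_R$.

Points outside $P^+$ are at distance at least $2^qw$ from $P$. Take $D=\lceil20d/\beta\rceil$. By (K2), the first part differs on $P$ from its Taylor polynomial of degree $D-1$ by at most
$$CTL\,2^{-qD}\le CLT^{-4}.$$
The coefficients of this polynomial are at most $T^C$.

By regularity, the weights in the second part satisfy $\sum|a_i|\le3L\,n(P^+)$. By (K1) and (5), the second and third parts vary by $o(\eta_P)$ on $P$.

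Let $\mathcal P$ consist of the polynomials of degree below $D$ whose coefficients are multiples of $T^{-3}$ and are bounded by $T^C$. Then $G_R$ is within $\eta_P$ of a member of $\mathcal P$ on $P$.

*The local likelihood.* Define
$$\ell_P(u)=\exp\sum_{x_i\in P}\Big(\epsilon_i(u-f)(x_i)-\tfrac12(u-f)^2(x_i)\Big).$$
This is proportional to the likelihood on $P$. For fixed $u$, it is a supermartingale in $t$.

Regularity gives $\sum_{x_i\in P}|y_i-g(x_i)|\le2L\,n(P)$. By (5), changing a regular $g$ by at most $\eta_P$ therefore changes $\log\ell_P(g)$ by at most 1.

Now localise to $P$, and fix $x\in P$. Given its hyper-parameters, $G_P$ is the sum of $G_P(x)k^\vartheta(\cdot,x)/A^2$ and an independent process. So, with prior probability at least $c\eta_P$,
$$|G_P(x)-f(x)|\le\eta_P/2\qquad\text{and}\qquad\|G_P\|_s\le C.$$
By (5), this implies $|G_P-f|\le\eta_P$ on $P$, and hence $\ell_P(G_P)\ge e^{-1}$. Considering the event that $P$ is active and no proper descendant is, we find that the normalising constant satisfies
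$$Z_P=\int\ell_P(g)\,\Pi_\alpha(d\omega)\ge c\,|P|^\alpha T^{-2}. \tag{6}$$

*Proof of (a) and (b).* Let $b$ be the draw of the smallest active proper ancestor of $P$, and write $g=g^{b,\omega}$ on $P$. Put
$$W(\omega)=\prod_{R\subseteq P\text{ active}}|R|^{2-\alpha}.$$
Its prior mean is at most $\prod_R(1+|R|^2)\le e^2$. By Ville's inequality and a union bound, with probability at least $1-T^{-4}$,
$$\int W(\omega)\,\ell_P(g^{p,\omega})\,\Pi_\alpha(d\omega)\le T^{C_3}$$
for all $t$, all $p\in\mathcal P$ and all $P$ of level at most $J$.

For a regular configuration, $b$ is within $\eta_P$ of some $p\in\mathcal P$. We choose $p$ as a function of $b$ alone. Replacing $b$ by $p$ and using (6), the regular configurations with $W>|P|^{-\alpha}T^{C_2}$ have posterior mass at most $CT^{C_3+2-C_2}$. Taking $C_2=C_3+9$ proves (a).

Under (a), the active cubes inside $P$ have level at most $CL$, so (b) follows from the first step. There are at most $C$ of them, because each has $\log(1/|R|)\ge\gamma L$.

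*Proof of (c).* Under (a) and (b), $g$ is within $\eta_P$ on $P$ of a member of a deterministic set of $T^C$ piecewise polynomials. For each such function $p$, the process $\ell_P(p)^{1/2}\exp(\|p-f\|_P^2/8)$ is a supermartingale. So, with probability at least $1-T^{-4}$,
$$\ell_P(p)\le T^C\exp(-\|p-f\|_P^2/4)$$
for all $t$, $P$ and $p$.

If $\|g-f\|_P>3L$, then $\|p-f\|_P>2L$, and so $\ell_P(g)\le eT^Ce^{-L^2}$. By (6), these configurations have super-polynomially small posterior mass. ∎

### A.2 Supporting lemmas

**Lemma 8.** *Let $\vartheta^*\sim\pi$, let the run have law $\mathbb P_{\vartheta^*}$, and use the prior $\Pi_0$. Almost surely, for all large $t$,*
$$\mathbb E_t\big[(1+\|g\|_\infty)\,\mathbf 1\{\vartheta\text{ is not }\log^3t\text{-plausible}\}\big]\le e^{-c\log^3t}.$$

*Proof.* By the differentiation theorem for measures, for $\pi$-almost every $\vartheta^*$, the ball of radius $r$ about $\log\vartheta^*$ has mass at least $r^{d+2}$ for all small $r$. Apply Lemma 4 with $T=t$ and $\Lambda=\log^2t$, and take $r=e^{-C\log^2t}$. This gives
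$$\int m_t\,d\pi\ge e^{-C\log^2t}\,m_t(\vartheta^*).$$
Hence $\{m_t(\vartheta)<e^{-\log^3t}m_t(\vartheta^*)\}$ has posterior mass at most $e^{-c\log^3t}$.

The posterior mass of $\{\|\log\vartheta\|>\log^3t\}$ has expectation at most $Ce^{-\varepsilon\log^3t}$, by (1). Markov's inequality and the Borel–Cantelli lemma give an almost sure bound of the same form.

By (1) and (K3), $\mathbb E_t\|g\|_\infty^{1+\varepsilon/2}$ is a non-negative martingale, so it is almost surely bounded. Hölder's inequality completes the proof. ∎

**Lemma 9.** *Let $U_1,\dots,U_M$ be disjoint cubes, and let $N$ count the queries in their union up to time $T$. Given $f_0$ and $n$, there is a $j$ such that every $f$ equal to $f_0$ outside $U_j$ satisfies*
$$\mathbb P_f(U_j\text{ is queried by time }T)\le\mathbb P_{f_0}(N>n)+n/M .$$

*Proof.* For $f=f_0$, average over $j$. Runs on $f$ and $f_0$ with the same noise agree until $U_j$ is first queried, so the probability is the same for both. ∎

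**Lemma 10.** *Take $\gamma=\frac12$ and $\rho=6LT^{-\beta/8}$. There is an $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and on the event of Proposition 7, all but $CL^2T^{1-\beta/4}$ times $t<T$ satisfy*
$$\mathbb E_t\big(|g(x_{t+1})-f(x_{t+1})|-\rho\big)_+\le1/T. \tag{7}$$

*Proof.* Let $P$ be the largest light cube containing $x=x_{t+1}$. Let $P'$ be its descendant $q$ levels down that contains $x$.

We first count the possible cubes $P'$. Either $P$ has level $j_0$, or its parent is not light, and then the parent is still not light at time $T$. At each level, a query lies in $Q^+$ for at most $3^d2^{dq}$ cubes $Q$. So at most $CT^{1-3\beta/4}$ cubes per level are not light. Over the whole run, $P'$ therefore takes at most $CLT^{1-\beta/2}$ values.

Under Proposition 7(a), every active $R\subseteq P$ satisfies
$$\log\frac{|P|}{|R|}\le\frac{2\log(1/|P|)+C_2L}{\alpha-2}.$$
Since $\log(1/|P|)\le(4d/s+1)L$, we can choose $\alpha_0$ so that this is at most $\beta L/4$. No active cube then lies strictly inside $P'$, so $g$ uses a single draw on $P'$. By (b), that draw is within $\eta_P$ of some $p\in\mathcal P$.

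Let $\phi$ be the vector of monomials of degree below $D$, and put
$$V=T^{-3C_1}\mathbf I+\sum_{x_i\in P'}\phi(x_i)\phi(x_i)^{\mathsf T}.$$
Let $v$ be the coefficient vector of the polynomial $p(\cdot)-f(x)$. By (c) and (5), $v^{\mathsf T}Vv\le25L^2$. So, with posterior probability at least $1-T^{-6}$,
$$|g(x)-f(x)|\le\eta_P+5L\sqrt{\phi(x)^{\mathsf T}V^{-1}\phi(x)} .$$

By (2), for each $P'$ the quadratic form exceeds $T^{-\beta/4}$ at most $CLT^{\beta/4}$ times. At all other times the right-hand side is at most $\rho$. Then (7) follows from (4) and Cauchy–Schwarz. ∎

### A.3 Properties of the expected improvement acquisition function

Part (a) of the next lemma adapts an observation in Lemma 10 of [19].

**Lemma 11.** *(a) For either prior, let $A_x$ be the amplitude in force at $x$. Then*
$$\sup_x\mathrm{EI}_t(x)\ge\frac{\inf_x\mathbb E_t\min(A_x,1)}{\sqrt{2\pi(t+1)}} .$$

*(b) Suppose that Algorithm 1 chooses $x_{t+1}$ and that*
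$$\mathbb E_t\big(|g(x_{t+1})-f(x_{t+1})|-\rho\big)_+\le\delta<\tfrac12\sup_x\mathrm{EI}_t(x).$$
*Then $f(x_{t+1})\ge\mu_t^+-\rho$ and $\sup_x\mathrm{EI}_t(x)\le2(\rho+\delta)$.*

*Proof.* (a) Condition on the hyper-parameters and, for the treed prior, on the active set. Reveal also the part of $g$ that is a priori independent of $g(x)$. What remains is $t$ noisy observations of multiples of $g(x)$, with multipliers in $[-1,1]$. So, before this part is revealed, $g(x)$ is conditionally Gaussian with variance at least $1/(A_x^{-2}+t)$. Now use
$$\mathrm{EI}_t(x)\ge\tfrac12\mathbb E_t|g(x)-\mu_t(x)|-(\mu_t^+-\mu_t(x))$$
and let $\mu_t(x)\to\mu_t^+$.

(b) Write $x=x_{t+1}$. If $f(x)<\mu_t^+-\rho$, then $\mathrm{EI}_t(x)\le\delta$, which contradicts the choice of $x$. Also,
$$\mathrm{EI}_t(x)\le\tfrac12\mathbb E_t|g(x)-\mu_t(x)|\le\mathbb E_t|g(x)-f(x)|\le\rho+\delta .\qquad∎$$

### A.4 Proofs of the main results

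**Proof of Theorem 1.** Draw $\vartheta^*\sim\pi$, and draw the objective $f_0$ from the corresponding GP. The posterior is then the true conditional law. We first show that the algorithm makes few poor queries on $f_0$.

The martingale $\mathbb E_t\min(A,1)$ has a positive limit. So Lemma 11(a) gives $\sup_x\mathrm{EI}_t(x)\ge1/t$ for all large $t$.

Put $a=1/(2C_0)$, and let $\Lambda$ be either $L^3$ or $T^a$. By Borel–Cantelli, the conclusions of Proposition 5 hold almost surely for all large $T$. Let $t\le T$ be non-exceptional and beyond an almost surely finite time. Gaussian tails for plausible $\vartheta$, and Lemma 8 for the rest, give
$$\mathbb E_t\big(|g(x_{t+1})-f_0(x_{t+1})|-4/\Lambda\big)_+\le t^{-2}.$$
By Lemma 11(b),
$$f_0(x_{t+1})\ge\mu_t^+-4/\Lambda,\qquad\sup_x\mathrm{EI}_t(x)\le8/\Lambda+2t^{-2}. \tag{8}$$

First take $\Lambda=T^a$. For all but $\mathcal O(\sqrt T)$ times, (8) holds and $\sup_x\mathrm{EI}_t(x)\le10T^{-a}$. Let $\Gamma$ be a grid with at most $T^{a/4}$ points and spacing $\mathcal O(T^{-a/(4d)})$. Markov's inequality under the posterior gives
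$$\mathbb P\Big(\sup_x\mathrm{EI}_t(x)\le10T^{-a},\ \ \max_\Gamma f_0>\mu_t^++T^{-a/4}\Big)\le10T^{-a/2}.$$
By Markov's inequality and Borel–Cantelli along powers of two, this event occurs at most $T^{1-a/4}$ times for all large $T$ in that sequence. Since $f_0$ is $s_0$-Hölder, the remaining times have $r_{t+1}=\mathcal O(T^{-as_0/(4d)})$. Hence, almost surely,
$$R_T=\mathcal O\big(T^{1-as_0/(4d)}\big).$$

Next,
$$\mu_t^+\ge\frac1t\sum_{i\le t}\mu_t(x_i)=f_0^*-\frac{R_t}{t}+\bar\epsilon_t-\mathbb E[\bar\epsilon_t\mid\mathcal D_t].$$
Both noise terms are sub-Gaussian with variance proxy $1/t$. So $\mu_t^+\ge f_0^*-t^{-c'}$ for all large $t$, where $c'=as_0/(8d)$.

Now take $\Lambda=L^3$ in (8). For large $T$, every non-exceptional $t\ge(2L)^{1/c'}$ has $r_{t+1}<1/L$. Thus there is a $K=K(d,k)$ such that, almost surely for all large $T$,
$$\#\{t\le T:r_t\ge1/L\}\le L^K. \tag{9}$$
By Fubini's theorem, for $\Pi_0$-almost every fixed $f_0$, (9) holds with probability tending to one. Fix such an $f_0$, which we may take to be non-constant and $s_0$-Hölder.

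*(a)* Choose a closed cube on which $f_0<f_0^*$. It contains $M\ge c(f_0)w^{-d}$ disjoint cubes of side $w$. Let $T=\lfloor\exp(w^{-d/(K+2)})\rfloor$, so that $L^K/M\to0$.

Apply Lemma 9 with $n=L^K$, and let $z_w$ be the centre of the cube it provides. With probability tending to one, the run on $f_w$ avoids that cube up to time $T$. Outside the cube $f_w\le f_0^*$, whereas $f_w(z_w)\ge f_0^*+1$.

*(b)* Put $K'=1/s_0+K+2$ and $s_*=1/K'$. For large $T$, some point has $f_0^*-f_0=2/L$. That point lies in a cube of side $c(f_0)L^{-1/s_0}$ on which
$$1/L\le f_0^*-f_0\le3/L .$$
This cube contains at least $L^{K+1}$ disjoint cubes of side $w=L^{-K'}$. Let $z$ be the centre of the one provided by Lemma 9, and put
$$f=f_0+\frac5L\,\psi\big((\cdot-z)/w\big).$$
As $T\to\infty$, we have $\mathbb P_f(S_T\ge2/L)\to1$. Moreover, for $s<s_*$, we have $\|f-f_0\|_s\le CL^{K's-1}\to0$.

By (K4), the admissible $f_0$ are dense in $\mathcal C^s$. Hence, for each $n\geq 2$, the set
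$$O_n=\big\{f\in\mathcal C^s:\ \mathbb P_f(S_T>1/\log T)>1-1/n\ \text{ for some }T\ge n\big\}$$
is dense.

It is also open. Indeed, the laws of $T$ rounds under $f$ and $f'$ differ in total variation by at most $\sqrt T\|f-f'\|_\infty$. For given queries, $S_T$ changes by at most $2\|f-f'\|_\infty$. Both inequalities defining $O_n$ are strict. Every $f\in\bigcap_nO_n$ has the claimed property. ∎

**Proof of Theorem 2.** Let $\beta$, $\rho$ and $\alpha_0$ be as in Lemma 10. Put
$$\gamma'=\frac{\beta}{32\alpha},\qquad\beta'=\frac{\gamma's}{8d},\qquad c=\frac{\beta'}5 .$$
If $T$ is bounded or $\lambda>T^{\beta'}$, the claim follows from $R_T\le2BT$. Otherwise, apply Proposition 7 twice, with $\gamma=\frac12$ and with $\gamma=\gamma'$. Both conclusions hold with probability at least $1-T^{-2}$.

Consider a time after the initial design at which (7) holds. Amplitudes are bounded below, so Lemma 11(a) gives $\sup_x\mathrm{EI}_t(x)>2/T$. By Lemma 11(b),
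$$f(x_{t+1})\ge\mu_t^+-\rho,\qquad\sup_x\mathrm{EI}_t(x)\le3\rho. \tag{10}$$
It remains to bound $\mu_t^+$ from below. From here on, $j_0$, $q$ and lightness refer to $\gamma'$. Let $Q^*$ be the cube of level $j_0$ containing a maximiser of $f$.

*Case 1: $n(Q^*)<T^{\beta'/2}$.* Some descendant $Q$ of $Q^*$ with $|Q|\ge T^{-2\gamma'}$ contains no query. The variables attached to $Q$ and its descendants therefore keep their prior law. Fix $x\in Q$. With posterior probability at least $C^{-1}|Q|^\alpha$, we have $g(x)=G_Q(x)\ge B+1$.

If $\mu_t^+\le B$, this gives
$$\mathrm{EI}_t(x)\ge C^{-1}T^{-2\alpha\gamma'}=C^{-1}T^{-\beta/16}>3\rho,$$
which contradicts (10). Hence $\mu_t^+>B\ge f^*$.

*Case 2: $n(Q^*)\ge T^{\beta'/2}$.* Start from $P=Q^*$. If $P$ is not light, then $P^+$ holds more than $T^{\beta'}$ queries, spread over at most $CT^{\beta'/4}$ cubes of the next level. One of those cubes holds at least $T^{\beta'/2}$ queries, and we move to it. Cubes of level $J$ are light, so we stop at a light $P$ with $n(P)\ge T^{\beta'/2}$.

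The bounds on the step lengths decrease geometrically. So $P$ lies within distance $C2^{q-j_0}\le CT^{-\gamma'/(2d)}$ of the maximiser, and $f\ge f^*-C\lambda T^{-4\beta'}$ on $P$. Proposition 7(c), together with (4), now gives
$$\mu_t^+\ge\mathbb E_t\,\frac1{n(P)}\sum_{x_i\in P}g(x_i)\ge f^*-C\lambda T^{-4\beta'}-4LT^{-\beta'/4}.$$

In both cases, (10) yields $r_{t+1}\le CLT^{-\beta'/4}$. By Lemma 10, the other rounds number at most $CL^2T^{1-\beta/4}$, and each costs at most $2B$. Therefore
$$R_T\le CL^2T^{1-\beta'/4}\le C\lambda T^{1-c}.\qquad∎$$

**Proof of Proposition 3.** Draw $\vartheta^*$ and $f_0$ as in the proof of Theorem 1. We claim that there is a $K_1\ge3$ such that, almost surely for all large $t$, some $\log^{K_1}t$-plausible $\vartheta$ satisfies
$$\mu_t(x_{t+1};\vartheta)+\log^{K_1}t\cdot\sigma_t(x_{t+1};\vartheta)\ge\max_x\mu_t(x;\vartheta). \tag{11}$$

In (ii), the estimate is eventually plausible, so (11) is immediate for upper confidence bounds.

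For EI, let $u$ be the gap $\max\mu_t(\cdot;\vartheta)-\mu_t(x;\vartheta)$ divided by $\sigma_t(x;\vartheta)$. Then $\mathrm{EI}_t(x;\vartheta)\le Ae^{-u^2/2}$. It therefore suffices to find a $\log^3t$-plausible $\vartheta$ with
$$\mathrm{EI}_t(x_{t+1};\vartheta)\ge e^{-C\log^2t}.$$
In (ii), this follows from Lemma 11(a) applied to the estimated GP.

In (i), let $x$ maximise $\mu_t(\cdot;\vartheta^*)$. On the ball used in Lemma 8, Lemma 4 and the variance bound in the proof of Lemma 11 give $\mathrm{EI}_t(x;\vartheta)\ge1/t$. The ratio $\int m_t\,d\pi/m_t(\vartheta^*)$ is a non-negative $\mathbb P_{\vartheta^*}$-martingale, and so is almost surely bounded. The ball thus has posterior mass at least $e^{-C\log^2t}$.

The averaged EI at $x_{t+1}$ is therefore at least $e^{-C\log^2t}$. By Lemma 8, implausible parameters contribute at most $2e^{-c\log^3t}$ to it. This proves the claim.

Now apply Proposition 5 with $\Lambda=L^{K_1}$. By (11), every large non-exceptional $t\le T$ satisfies
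$$f_0(x_{t+1})\ge\bar y_t-\Lambda/\sqrt t-4/\Lambda .$$
If $R_T/T\to0$, then $\bar y_t\to f_0^*$. Any closed cube on which $f_0<f_0^*$ then receives at most $\Lambda^{C_0}+\Lambda^3+1$ of the first $T$ queries, for all large $T$. Lemma 9 finishes the proof as in Theorem 1(a). ∎
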